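# Pointwise Rates and Likelihood Ratio Inference for the Quasiconvex Least Squares Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least squares estimator (LSE) of a bounded quasiconvex (and possibly monotone) regression function at individual points. The design density is bounded above and below on a cube, and the errors are sub-Gaussian. With two or three covariates, we prove that the LSE is locally minimax up to logarithmic factors. This holds simultaneously at all interior points near which the function is Lipschitz and has, in some direction, a slope bounded away from zero. The level sets may be flat, curved or kinked. With two covariates, the likelihood ratio statistic for the true value at these points is $O(\log^3 n)$, and inverting it gives a confidence band of nearly optimal width. At a fixed point of the plane with a nondegenerate second-order expansion and a continuous design density, the logarithms disappear and bounded conditional error variance suffices: the LSE converges at rate $n^{-2/7}$ and the statistic is bounded in probability. In every fixed dimension we also give a polynomial-time band that is valid over the whole class and has nearly optimal width under the same Lipschitz and slope conditions.

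## 1. Introduction

Most questions asked of an estimated production function are local. An analyst wants to know how much a plant can produce from a given bundle of inputs, and how far that number can be trusted. Suppose that we observe $n$ independent copies $(X_i,Y_i)$ of a pair satisfying
$$Y=f(X)+\varepsilon,\qquad \mathbb E(\varepsilon\mid X)=0,$$
where $X\in\mathbb R^d$ lists the inputs and $Y$ is the output. Economic theory says that more input never lowers output, and that the bundles yielding at least a given output form a convex set. Thus $f$ is increasing and quasiconcave.

Let $\mathcal C$ be the class of quasiconcave functions, with or without monotonicity. Mukherjee, Patra, Johnson and Morita (2024) introduced the estimator
$$\hat f\in\arg\min_{h\in\mathcal C}R(h),\qquad R(h)=\sum_{i=1}^n\big(Y_i-h(X_i)\big)^2 .$$
They state it for the quasiconvex function $-f$, which is equivalent. They proved that it exists and can be computed by mixed-integer programming. For a bounded version, they obtained integrated squared risk of order at most $n^{-1/2}$, $n^{-1/2}\log n$ and $n^{-2/(d+1)}$ when $d=2$, $d=3$ and $d\ge4$. These bounds say nothing about a given point.

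With one covariate, the pointwise behaviour of shape-constrained LSEs is classical (Brunk, 1970; Groeneboom, Jongbloed and Wellner, 2001). Likelihood ratio tests for a function value were studied by Banerjee and Wellner (2001) and Doss (2019). That work uses explicit characterizations of the estimators.

With several covariates, the pointwise results known to us concern other procedures. Han and Zhang (2020) and Deng, Han and Zhang (2021) treat block estimators of monotone functions. Datta, Mukherjee and Sen (2024) extend the multiscale bands of Dümbgen (2003) to multivariate monotone and convex functions. Our problem has the further difficulty that $\mathcal C$ is not convex, so the usual first-order characterization of a projection is unavailable.

We study $\hat f(z)$ together with the set
$$I_\kappa(z)=\{h(z):h\in\mathcal C,\ R(h)\le R(\hat f)+\kappa\},$$
which contains $\hat f(z)$ and inverts the Gaussian likelihood ratio test for the value $f(z)$.

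### 1.1 Our contributions

We assume that $f$ is bounded, that the design density is bounded above and below, and, unless stated otherwise, that the errors are sub-Gaussian. An interior point is *steady* if near it $f$ is Lipschitz and increases at a positive rate in some direction.

1. For $d=2,3$, the LSE attains the local minimax rate at all steady points simultaneously, up to logarithmic factors. For $d\ge4$ we obtain a pointwise bound that does not match the lower bound.
2. For $d=2$ and $\kappa\asymp\log^3n$, the sets $I_\kappa(z)$ form a confidence band of nearly optimal width at steady points. Coverage needs only a weaker condition, which every concave function satisfies everywhere.
3. For $d=2$, suppose that $f$ has a nondegenerate second-order expansion at $z$ and that the design density is continuous there. Then $\hat f(z)-f(z)=O_P(n^{-2/7})$, and a critical value depending only on the noise level and the confidence level gives asymptotic coverage. Bounded conditional variance suffices.
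4. For every fixed $d$, an explicit polynomial-time band covers every $f\in\mathcal C$ and has nearly optimal width at steady points.

To our knowledge these are the first pointwise rates for this estimator. We do not derive a limit distribution, and the critical values in items 2 and 3 involve constants that we do not evaluate.

The main new tool is an exchange property: one quasiconcave function can be made to agree with another at a chosen point without moving away from it anywhere. Several other ingredients are borrowed. The local benchmark is that of Cai, Low and Xia (2013) and Cai and Low (2015). The reduction to convex level sets is also used by Mukherjee et al. (2024). Macbeath regions and caps are standard in the theory of random polytopes (Bárány and Larman, 1988). Induction over scales and selection of a nearly worst point are common devices in regularity theory. The exponent $2/7$ appears in Hartigan (1987) and Polonik (1995), for a single convex density level set under global losses.

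### 1.2 Organization

Section 2 fixes notation and Section 3 states the exchange property. Section 4 contains the results on the LSE and the lower bound. Section 5 describes the polynomial-time band, and Section 6 lists open questions. All proofs are in the supplement.

## 2. Notations and definitions

Let $d\ge2$, $\Omega=[0,1]^d$ and $\ell=\log n$. We write $|A|$ for volume, $B(z,r)$ for a closed ball and $[z,x]$ for a segment. Put $N(A)=\#\{i:X_i\in A\}$ and $\varepsilon(A)=\sum_{X_i\in A}\varepsilon_i$.

Let $\mathsf K=[0,\infty)^d$ if monotonicity is imposed, and $\mathsf K=\{0\}$ otherwise. A set $A$ is *stable* if $A+\mathsf K=A$. Then $\mathcal C$ consists of the functions $h:\mathbb R^d\to\mathbb R$ whose level sets $H_t=\{h\ge t\}$ are convex and stable. We write $F_t=\{f\ge t\}$, and call $R(h)-R(\hat f)$ the *excess* of $h$. Separating $z$ from $\{h>h(z)\}$ gives the following fact.

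**(H)** For every $h\in\mathcal C$ and every $z$, there is an open halfspace with $z$ on its boundary on which $h\le h(z)$.

We use two assumptions.

**(A1)** $f\in\mathcal C$ and $|f|\le\Gamma$ on $\Omega$. The covariate lies in $\Omega$, and its density satisfies $0<p_-\le p\le p_+<\infty$ there.

**(A2)** $\mathbb E(e^{u\varepsilon}\mid X)\le e^{u^2\sigma^2/2}$ for all real $u$.

**Definition 2.1.** Let $z\in\Omega$, $0<\lambda<1$ and $\Lambda\ge2$.

(a) The point $z$ is *$\lambda$-tame* if $f(z+\lambda(w-z))\ge\{f(z)+f(w)\}/2$ for all $w\in\Omega$ with $f(w)<f(z)$.

(b) It is *$\Lambda$-steady* if $B(z,1/\Lambda)\subset\Omega$, $f$ is $\Lambda$-Lipschitz on this ball, and some unit vector $e$ satisfies $f(x+ae)-f(x)\ge a/\Lambda$ whenever $a>0$ and both points lie in the ball.

(c) For $d=2$, an interior point $z$ is *curved* if, in some linear coordinates $(u,s)$ centred at $z$,
$$f=f(z)+s-u^2+o(|s|+u^2).$$

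For concave $f$, every point is $\frac12$-tame. Steady points are tame, by Lemma S.2. If $f$ is $C^1$ near an interior point $z$ and $\nabla f(z)\ne0$, then $z$ is steady for some $\Lambda$. If $f$ is also $C^2$ and its level curve has nonzero curvature at $z$, then $z$ is curved.

The local difficulty is measured by the symmetric convex set
$$M(z,b)=\{m:\ z\pm m\in\Omega,\ f(z\pm m)\ge f(z)-b\},$$
which is a Macbeath region of a level set. Define
$$v(z,b)=|M(z,b)|,\qquad \omega(z,\tau)=\inf\{b>0:b^2v(z,b)\ge\tau\}.$$
Since $v$ is nondecreasing in $b$, we have $\omega(z,a\tau)\le\sqrt a\,\omega(z,\tau)$ for $a\ge1$.

Unless stated otherwise, the positive constants $c,C$ and the meaning of "large $n$" depend only on $d,\sigma,\Gamma,p_\pm,\lambda,\Lambda$.

## 3. An exchange property of quasiconcave functions

Lowering a quasiconcave function at a point is easy, since one can intersect its level sets with a convex set. Raising it requires convex hulls, which may overshoot the target function elsewhere. The following construction prevents this by first trimming each level set with a cone.

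Let $\psi,h\in\mathcal C$ have level sets $\Psi_t,H_t$, and suppose that $\psi(z)\ne h(z)$. Let $t_1<t_2$ be these two values. For $t>t_1$, put $t'=\min(t,t_2)$ and
$$V_t=\{z+\mu(y-z):\ \mu>0,\ y\in\Psi_{t'}\cap H_{t'}\}.$$
Define $g(x)=\sup\{t:x\in G_t\}$, where
$$G_t=\begin{cases}H_t,&t\le t_1,\\ \operatorname{conv}\big((z+\mathsf K)\cup(H_t\cap V_t)\big),&t_1<t\le\psi(z),\\ H_t\cap V_t,&t>\psi(z).\end{cases}$$
We call $g$ the *exchange of $h$ towards $\psi$ at $z$*. If $\psi(z)=h(z)$, we set $g=h$.

**Lemma 3.1 (Exchange).** *Put $W_t=V_t\cup(z+\mathsf K)$ for $t_1<t\le\psi(z)$, and $W_t=V_t$ for $t>\psi(z)$.*

*(i) $g\in\mathcal C$ and $g(z)=\psi(z)$.*

*(ii) $\Psi_t\cap H_t\subset G_t\subset\Psi_t\cup H_t$. Hence $\min(\psi,h)\le g\le\max(\psi,h)$.*

*(iii) $H_t\setminus G_t=H_t\setminus W_t$ for $t>t_1$. The set $G_t\setminus H_t$ is empty unless $t_1<t\le\psi(z)$, in which case it equals $\{x\in W_t:[z,x]\cap H_t=\emptyset\}$.*

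## 4. Pointwise properties of the LSE

The results below hold for every minimizer $\hat f$ in $\mathcal C$, however it interpolates between design points. The estimator uses none of the constants in the assumptions.

**Theorem 4.1 (Pointwise error).** *Assume (A1) and (A2). For large $n$, with probability at least $1-1/n$, every $\Lambda$-steady point $z$ satisfies*
$$|\hat f(z)-f(z)|\le C\times\begin{cases}\omega(z,\ell^3/n),&d=2,\\ \omega(z,\ell^C/n),&d=3,\\ \inf\{b>0:b^{(d+1)/2}v(z,b)\ge\ell^C/n\},&d\ge4.\end{cases}$$

Proposition 4.4 shows that $\omega(z,1/n)$ is a local minimax lower bound. The LSE therefore adapts to the shape of the level curve. Some planar examples at steady points are:

| Level curve at $z$ | Example | Order of $v(z,b)$ | Order of $\omega(z,1/n)$ |
|---|---|---|---|
| Straight | $x_1+x_2$ | $b$ | $n^{-1/3}$ |
| Curved | Cobb–Douglas | $b^{3/2}$ | $n^{-2/7}$ |
| Kinked | $\min(x_1,x_2)$ on the diagonal | $b^2$ | $n^{-1/4}$ |

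**Theorem 4.2 (Likelihood ratio band).** *Let $d=2$ and assume (A1) and (A2). There is a constant $C_0$ such that, with $\kappa=C_0\ell^3$ and $n$ large, the following hold with probability at least $1-1/n$.*

*(a) For any $k$ points, each $\lambda$-tame or $\Lambda$-steady, some $g\in\mathcal C$ with excess at most $k\kappa$ agrees with $f$ at all of them. In particular, $f(z)\in I_\kappa(z)$ at every such point.*

*(b) At every $\Lambda$-steady point, all elements of $I_\kappa(z)$ are within $C\omega(z,\ell^3/n)$ of $f(z)$.*

*(c) If monotonicity is imposed and $f$ is constant on $B(z,1/\Lambda)\subset\Omega$, all elements of $I_\kappa(z)$ are within $C\sqrt{\ell^3/n}$ of $f(z)$.*

Part (a) is a finite-sample counterpart of Wilks's theorem. Each true constraint costs a bounded power of $\log n$, although the nuisance parameter is infinite-dimensional.

At a curved point, let $Q_r=\{u^2\le r,\ |s|\le r\}$, and let $\delta_n$ solve $np(z)|Q_\delta|\delta^2=\sigma^2$. Thus $\delta_n\asymp n^{-2/7}$. For a $C^2$ function whose level curve has curvature $\varkappa$ at $z$,
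$$\delta_n=\left(\frac{\sigma^4\|\nabla f(z)\|^3\varkappa}{32\,n^2p(z)^2}\right)^{1/7}.$$

**Theorem 4.3 (Curved points).** *Let $d=2$. Assume (A1) and $\mathbb E(\varepsilon^2\mid X)\le\sigma^2$. Let $z$ be a curved point at which $p$ is continuous. There are absolute constants $c,C$ such that, for each fixed $\nu\ge C$,*
$$f(z)\in I_{\nu\sigma^2}(z)\subset\big[f(z)-C\nu^{2/7}\delta_n,\ f(z)+C\nu^{2/7}\delta_n\big]$$
*with probability at least $1-C\nu^{-1/2}-o(1)$. Under (A2), the term $C\nu^{-1/2}$ can be replaced by $Ce^{-c\nu}$.*

The critical value requires no estimate of the gradient, the curvature or the design density.

### 4.1 Local minimax optimality

**Proposition 4.4.** *Assume (A1), and let the errors be $N(0,\sigma^2)$ and independent of the covariates. Let $z$ be $\Lambda$-steady and $n$ large. For each $0<a\le1/2$ there is $g\in\mathcal C$, bounded by $\Gamma$ on $\Omega$, such that*
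$$g(z)=f(z)-a\,\omega(z,1/n)$$
*and the laws of the sample under $f$ and $g$ are within $Ca$ in total variation. If $z$ is $\lambda$-tame for $f$, it is $\lambda$-tame for $g$.*

By the usual two-point argument, every estimator errs by at least $c\,\omega(z,1/n)$ with probability at least $1/3$ under $f$ or under such a $g$. Likewise, a confidence set with coverage $1-\alpha$ under both has diameter at least $a\,\omega(z,1/n)$ with probability at least $1-2\alpha-Ca$ under $f$. As in Cai and Low (2015), the alternative is chosen from the shape class; it need not be steady.

## 5. A polynomial-time band in every dimension

Let $\mathcal S$ be the set of simplices that have vertices in $n^{-2}\mathbb Z^d\cap\Omega$ and contain a design point. For $S\in\mathcal S$, let $\bar Y_S$ be the mean response in $S$, and let $l_S<u_S$ be the two numbers
$$\bar Y_S\mp\sigma\sqrt{2\log(2\,\#\mathcal S/\alpha)/N(S)}.$$
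For a tuple $\mathbf S=(S_0,\dots,S_d)$, put $l(\mathbf S)=\min_jl_{S_j}$. Its *core* is the intersection of the sets $\operatorname{conv}(x_0,\dots,x_d)$ over all choices of a vertex $x_j$ of each $S_j$. Define
$$L(z)=\sup\{l(\mathbf S):z\in\operatorname{core}\mathbf S\},$$
$$U(z)=\inf\{u_S:\ S\subset\operatorname{conv}(\{z\}\cup\operatorname{core}\mathbf S)\text{ for some }\mathbf S\text{ with }l(\mathbf S)>u_S\}.$$
For fixed $d$, enumeration computes both limits in polynomially many arithmetic operations. The degree of the polynomial is large.

**Theorem 5.1.** *Under (A2), for every $f\in\mathcal C$ and every design distribution, $L\le f\le U$ everywhere with probability at least $1-\alpha$. Suppose also that (A1) holds, $\alpha\ge1/n$ and $n$ is large. Then, with probability at least $1-\alpha-1/n$,*
$$U(z)-L(z)\le C\omega(z,\ell/n)\quad\text{at every $\Lambda$-steady point.}$$

## 6. Future work

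Theorem 4.3 gives tightness. It remains open whether the rescaled error and the likelihood ratio statistic converge in law, which would permit exact asymptotic calibration. We also do not know whether the bound of Theorem 4.1 is sharp for the LSE when $d\ge4$, or whether tameness can be removed from Theorem 4.2(a). A fast implementation of the band in Section 5 would be useful.

---

# Supplement

## S.1 Some technical results

Suppose that $\{g>t\}\subset G_t\subset\{g\ge t\}$ for all $t$. Integrating the derivative of $(t-Y_i)^2$ gives
$$R(g)-R(h)=2\int\Big[\sum_{X_i\in G_t\setminus H_t}(t-Y_i)+\sum_{X_i\in H_t\setminus G_t}(Y_i-t)\Big]dt.\tag{1}$$

Let $\Gamma_n=\Gamma+1+\max_i|\varepsilon_i|$ and $\mathcal C_n=\{h\in\mathcal C:|h|\le\Gamma_n\text{ on }\Omega\}$. Clipping $h$ at $\pm\Gamma_n$ preserves $\mathcal C$ and does not increase $R$. If the clipped value at $z\in\Omega$ differs from $f(z)$ by less than $1$, it equals $h(z)$. It therefore suffices to prove our error bounds for $h\in\mathcal C_n$.

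For a convex body $Q$, let $Z(Q)=\sup|\varepsilon(S)|$, taken over convex $S\subset Q$. If $h\in\mathcal C_n$ has excess at most $\kappa$, then $R(h)\le R(f)+\kappa$. Writing $h-f=\int(1_{H_t}-1_{F_t})\,dt$, we get
$$\sum_i(h-f)^2(X_i)\le\kappa+8\Gamma_nZ(\Omega).\tag{2}$$

**Lemma S.1.** *Let $p\le\bar p$ on a convex body $Q$, and let $m\ge\max(2,n\bar p|Q|)$. Let $\phi(m)$ equal $\sqrt m$, $\sqrt m\log m$ or $m^{(d-1)/(d+1)}$ according as $d=2$, $d=3$ or $d\ge4$. Under (A2), for $u\ge1$,*
$$Z(Q)\le C\sigma\{\phi(m)+\sqrt{mu}+u^{3/2}\}$$
*with probability at least $1-Ce^{-u}$. The same holds, with $\sigma=1$, for $\sup_S|N(S)-n\int_Sp|$. If $d=2$ and only $\mathbb E(\varepsilon^2\mid X)\le\sigma^2$ is assumed, then $\mathbb EZ(Q)\le C\sigma\sqrt m$. Here $C$ depends only on $d$.*

*Proof.* By Bronshtein's (1976) entropy bound and John's theorem, the convex subsets $S$ of $Q$ are covered by $\exp(C2^{j(d-1)/2})$ brackets $A_j\subset S\subset A_j'\subset Q$ with $|A_j'\setminus A_j|\le2^{-j}|Q|$. Take $A_0=\emptyset$ and $J=\lceil\frac2{d+1}\log_2m\rceil$. Then
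$$|\varepsilon(S)|\le\sum_{j=1}^J|\varepsilon(A_j)-\varepsilon(A_{j-1})|+\sum_{X_i\in A_J'\setminus A_J}|\varepsilon_i|.$$
The $j$th difference is a centred sum supported on a set of probability at most $3m2^{-j}/n$. The last term has mean at most $\sigma m2^{-J}$. Put $x_j=C2^{j(d-1)/2}+u$. By Bernstein's inequality and a union bound, with probability at least $1-Ce^{-u}$,
$$Z(Q)\le C\sigma\Big\{m2^{-J}+\sum_{j\le J}\big(\sqrt{m2^{-j}x_j}+x_j\big)\Big\}\le C\sigma\{\phi(m)+\sqrt{mu}+u\log m\}.$$
Finally, $u\log m\le u\log u+2\sqrt{mu}$. Centred counts are treated identically.

For $d=2$, the functions $\varepsilon1_S(X)$ have $L_2$ bracketing entropy at most $C\sigma(\bar p|Q|)^{1/2}/\delta$ at radius $\delta$. Their envelope has norm at most $\sigma(\bar p|Q|)^{1/2}$. The expected supremum of a normalized empirical process is at most a constant times the bracketing integral up to the norm of the envelope (van der Vaart, 1998, Corollary 19.35). This gives the last claim. ∎

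Consider the $n^{O(1)}$ simplices with vertices in $n^{-2}\mathbb Z^d\cap[-C,C]^d$. For large $n$, each convex $S\subset\Omega$ lies in one of volume at most $C(|S|+1/n)$. If $|S|\ge1/n$, it also contains one of volume at least $c|S|$. To see this, apply John's theorem to $S+B(0,1/n)$ or to $S$. The semiaxes are at least $c/n$, so rounding the vertices changes only the constants.

Apply Bernstein's inequality and Lemma S.1, with $u=C\ell$, to these simplices. Under (A1) and (A2) we obtain an event $\mathcal E$ of probability at least $1-1/n$ on which $\Gamma_n\le C\sqrt\ell$ and every convex $S\subset\Omega$ satisfies
$$cn|S|-C\ell\le N(S)\le Cn|S|+C\ell,\tag{3}$$
$$|\varepsilon(S)|+\Big|N(S)-n\int_Sp\Big|\le C\big\{\phi(n|S|+2)+\sqrt{\ell n|S|}+\ell^{3/2}\big\}.\tag{4}$$

**Lemma S.2.** *Let $z$ be $\Lambda$-steady, and translate so that $z=0$ and $f(0)=0$.*

*(a) If $w\in\Omega$, $b\ge0$ and $f(w)\ge-b$, then $f(\mu w)\ge-C\mu b$ for $0\le\mu\le1$. In particular, $z$ is $c$-tame and $v(z,\mu b)\ge c\mu^dv(z,b)$.*

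*(b) If $b\ge0$, $\|m\|\le1/(2\Lambda)$ and $f(-m)\ge-b$, then $f(m)\le\Lambda^2b$.*

*(c) For $0<b\le c$ there are a point $y$, a symmetric convex set $E$ with $|E|\ge cv(z,b)$, and $\mu\in[c,1]$ such that $f\ge3b$ on $y+E$ and $f\le b$ on $\mu(y+E)$. All points of these two sets are $2\Lambda$-steady, and $v(z',b)\ge cv(z,b)$ for $z'\in y+E$.*

*Proof.* (a) Put $w'=w/(2\Lambda\sqrt d)$, so that $\|w'\|\le1/(2\Lambda)$ and $f(w')\ge-b$. If $b\le1/(2\Lambda^2)$, then $f(w'+\Lambda be)\ge0$. Hence $f(\mu w'+\mu\Lambda be)\ge0$, and so $f(\mu w')\ge-\mu\Lambda^2b$. For larger $b$, the last inequality follows from the Lipschitz bound. This proves (a) on $[0,w']$. On $[w',w]$ it follows from $f\ge-b$.

(b) Put $\gamma=f(m)\le1/2$. We may assume that $\gamma>0$ and $b\le1/(2\Lambda^2)$. Then $f\ge0$ at $m-\gamma e/\Lambda$ and at $-m+\Lambda be$, hence at their midpoint $(\Lambda b-\gamma/\Lambda)e/2$. This forces $\gamma\le\Lambda^2b$.

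(c) Take $E=M(z,b)/(8\Lambda\sqrt d)$ and $y=4\Lambda be$, with $b$ so small that $\|y\|\le1/(8\Lambda)$. Both sets then lie in $B(0,1/(4\Lambda))$. By (b), $3b\le f\le5\Lambda^2b$ on $y+2E$. Thus $E\subset M(z',5\Lambda^2b)$ for $z'\in y+E$, and (a) at $z'$ gives the volume bound. By (a), (b) and the Lipschitz bound, $f\le C\mu b$ on $\mu(y+E)$. Choose $\mu$ small. ∎

At a steady point, $M(z,b)\supset B(0,cb)$ for $b\le1$. The error bounds in Theorems 4.1, 4.2 and 5.1 therefore tend to zero uniformly, so Lemma S.2(c) applies to them for large $n$.

## S.2 Proof of Lemma 3.1

Since $t'>t_1$, the convex stable set $\Psi_{t'}\cap H_{t'}$ omits $z$. Hence $V_t$ is convex and stable, omits $z$, contains $\Psi_t\cap H_t$, and decreases with $t$. It follows that the sets $G_t$ are convex and stable, contain $\Psi_t\cap H_t$, and contain $z$ exactly when $t\le\psi(z)$. They decrease with $t$, because $z+\mathsf K\subset H_{t_1}$. Statements (ii) and (iii) are now immediate unless $t_1<t\le\psi(z)$.

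Take such a $t$ and let $x\in G_t$. By stability, either $x\in z+\mathsf K$, or $x\in[z,y]$ for some $y\in H_t\cap V_t$. In the first case $x\in\Psi_t$. In the second, the ray from $z$ through $y$ contains a point $j\in\Psi_t\cap H_t$. Then $x$ lies in $[z,j]\subset\Psi_t$ or in $[j,y]\subset H_t$. This proves (ii).

The same description gives $H_t\cap W_t\subset G_t\subset W_t$. If $x\in G_t$ and $[z,x]$ meets $H_t$, then $x\in H_t$, by stability in the first case and convexity in the second. Conversely, if $x\in V_t$ and $[z,x]$ misses $H_t$, then $x$ precedes a point of $\Psi_t\cap H_t$ on its ray, so $x\in G_t$. This proves (iii). Finally, $\{g\ge t\}=\bigcap_{s<t}G_s$ gives (i). ∎

## S.3 Proof of Theorem 4.2, and of Theorem 4.1 for $d=2$

We work on $\mathcal E$. Tameness persists when $\lambda$ decreases. We may therefore assume that all $4\Lambda$-steady points are $\lambda$-tame, as are all points within $1/(2\Lambda)$ of a point described in Theorem 4.2(c).

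**Lemma S.3.** *Let $H$ be convex and $z\in\Omega\setminus H$. Let $W$ consist of $z$ and a set of rays from $z$ whose directions form at most two arcs. Put $A=\{x\in W\cap\Omega:[z,x]\cap H=\emptyset\}$. Then, for $0<\mu\le1$,*
$$N(A)\le Cn|A|+C\ell^2,\qquad N\big(z+\mu(A-z)\big)\ge c\mu^2n|A|-C\ell^2,$$
$$|\varepsilon(A)|\le C\ell\sqrt{n|A|}+C\ell^{5/2}.$$

*Proof.* For a unit vector $\theta$, let $\rho(\theta)=\sup\{r\ge0:[z,z+r\theta]\subset\Omega\setminus H\}$. The set $H\cup\Omega^c$ is a union of five convex sets omitting $z$. Hence $\{\rho<r\}$ is a union of at most five arcs.

Cut the circle at the endpoints of these arcs for all dyadic $r\in(1/(2n),2]$. Cut it also at the endpoints of the arcs of $W$ and at the four axis directions. This divides $A$ into $O(\ell)$ pieces. Each is a convex set of area zero or the part $A_j$ of $A$ in an open wedge of $W$.

In each wedge, either $\rho<1/n$ throughout or $\rho$ stays in one dyadic interval. Thus $S_j^-\subset A_j\subset S_j^+$ for convex circular sectors $S_j^\pm$, the inner one possibly empty, with
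$$\sum_j|S_j^+|\le4|A|+C/n,\qquad\sum_j|S_j^-|\ge|A|/4-C/n.$$
The count bounds follow from (3).

The set $\{x:[z,x]\cap H\ne\emptyset\}$ is convex. So $A_j$ is the difference of $S_j^+\cap\Omega$ and a convex subset of it. Apply (4) to each piece and use the Cauchy–Schwarz inequality. ∎

Let $\mathsf d(g,h)$ be the $L_2(\Omega)$ norm of $\min(1,|g-h|)$. This is a pseudometric.

**Lemma S.4.** *For every $h\in\mathcal C_n$ and every $\lambda$-tame point $z$, there is $g\in\mathcal C_n$ with $g(z)=f(z)$, $g\ge\min(f,h)$ and*
$$R(g)\le R(h)+C\ell^3-cn\,\mathsf d(g,h)^2.$$
*If $h(z)\ge f(z)$, then also $g\le h$.*

*Proof.* Measure all values relative to $f(z)$, and put $\gamma_t=\min(1,|t|)$. For a small constant $\eta\le1/2$, the map $t\mapsto t-\eta\gamma_t$ is an increasing bijection. Let $\psi$ be its inverse composed with $f$. Then
$$\Psi_t=\{f\ge t-\eta\gamma_t\},\qquad f\le\psi\le f+\eta,\qquad\psi(z)=0.$$
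Let $g$ be the exchange of $h$ towards $\psi$ at $z$. By Lemma 3.1, only the displayed inequality remains to be proved.

Put $D_t=(H_t\setminus G_t)\cap\Omega$ and $A_t=(G_t\setminus H_t)\cap\Omega$. By Lemma 3.1(iii), $D_t$ is a disjoint union of boundedly many convex sets. By Lemma 3.1(ii), $f<t-\eta\gamma_t$ on it. Hence
$$\sum_{X_i\in D_t}(Y_i-t)\le-\eta\gamma_tN(D_t)+|\varepsilon(D_t)|.$$

The set $A_t$ is empty for $t>0$. When nonempty, it has the form in Lemma S.3, and $f\ge t-\eta\gamma_t\ge2t$ on it. Two applications of tameness give $f\ge t/2$ on its subset $A_t'=z+\lambda^2(A_t-z)$. Hence
$$\sum_{X_i\in A_t}(t-Y_i)\le\eta\gamma_tN(A_t)-\tfrac12\gamma_tN(A_t')+|\varepsilon(A_t)|.$$

Choose $\eta$ small in terms of $\lambda$ and the constants of Lemma S.3, and put $a_t=|A_t|+|D_t|\le1$. By (3), (4) and Lemma S.3, the bracket in (1) is at most
$$-2c\gamma_tna_t+C\ell\sqrt{na_t}+C\ell^{5/2}\le-c\gamma_tna_t+C\min(\ell^2/\gamma_t,\ell\sqrt n)+C\ell^{5/2}.$$
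Both the bracket and $a_t$ vanish outside an interval of length $2\Gamma_n\le C\sqrt\ell$. Over that interval the positive terms integrate to at most $C\ell^3$. Fubini's theorem gives $\int\gamma_ta_t\,dt\ge\mathsf d(g,h)^2/4$. ∎

**Part (a).** Start from the clipped LSE and apply Lemma S.4 at the $k$ points in turn. The result is at least $f$ at all of them. Now pass through the points again. These steps only lower the function, and never lower it below $f$, so each equality persists once obtained. The total excess is at most $2kC\ell^3$, which defines $C_0$.

**Part (b).** Let $h\in\mathcal C_n$ have excess at most $\kappa$. No function has negative excess. Therefore any $g$ obtained from $h$ by at most three applications of Lemma S.4 satisfies
$$n\,\mathsf d(g,h)^2\le C\ell^3.\tag{5}$$

Suppose that $z'$ is $2\Lambda$-steady, $b\le1$ and $h(z')<f(z')-b$. By (H), $h<f(z')-b$ on half of $z'+M(z',b/2)/(8\Lambda)$. That half contains a triangle of area at least $cv(z',b)$, whose vertices are $4\Lambda$-steady. Apply Lemma S.4 at these vertices. The resulting $g$ is at least $f(z')-b/2$ at each of them, and hence on the triangle. By (5),
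$$nb^2v(z',b)\le C\ell^3.\tag{6}$$

Now let $z$ be $\Lambda$-steady, normalize as in Lemma S.2, and take $b=C_1\omega(z,\ell^3/n)$ with $C_1$ large. Then $nb^2v(z,b)\ge C_1^2\ell^3/4$. By (6) and Lemma S.2(c), $h\ge f-b$ at $z$ and on $y+E$.

If $h(z)\ge2b$, quasiconcavity gives $h\ge2b$ on $\mu(y+E)$. Apply Lemma S.4 at the centre of this set, where $f\le b$. By (H), the resulting $g$ is at most $b$ on half of the set. This contradicts (5). Thus $|h(z)-f(z)|\le2b$. Taking $h$ to be the clipped LSE proves Theorem 4.1 for $d=2$.

**Part (c).** Let $b\le1$. If $h(z)<f(z)-b$, use the same argument with a triangle of area $c$ in $B(z,1/(2\Lambda))$. If $h(z)>f(z)+b$, monotonicity gives this inequality throughout $z+[0,1/(4\Lambda)]^2$, and we apply Lemma S.4 at the centre of that square. In both cases (5) gives $nb^2\le C\ell^3$. ∎

## S.4 Proof of Theorem 4.1 for $d\ge3$

The complement of a cone need no longer split into boundedly many convex sets. We instead raise the LSE without trimming, at a nearly worst point, and bound the overshoot.

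We work on $\mathcal E$ and put $q=2/(d+1)\le1/2$. Write $a\lesssim a'$ if $a\le C\ell^Ca'$. The right side of (4) is then $\lesssim(1+n|S|)^{1-q}$. For a symmetric convex set $E$, let $\|\cdot\|_E$ be its gauge.

Let $h$ be the clipped LSE. Outside $\Omega$, redefine $h(x)$ as its supremum over $\Omega\cap(x-\mathsf K)$, or as $-\Gamma_n$ if that set is empty. Then $h$ is still a minimizer, and $H_t=(H_t\cap\Omega)+\mathsf K$ above the lowest level.

A *cap* of a convex body is its intersection with a halfspace. We use the following result of Bárány and Larman (1988), combined with Groemer (1974).

**(W)** The union of all caps of a convex body $Q$ having volume at most $\delta$ has volume at most $C|Q|^{1-q}\delta^q$.

**Step 1: sets on which $h$ is too large.** Let $S\subset\Omega$ be convex and $0<\gamma\le1$. We claim that
$$h\ge t\text{ and }f\le t-\gamma\text{ on }S\quad\Longrightarrow\quad\gamma(n|S|)^q\lesssim1.\tag{7}$$
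We may assume that $\gamma\ge1/n$ and $|S|>0$. Choose an open halfspace $P\supset\operatorname{int}S$ disjoint from $\{f>t-\gamma\}$, taking $P=\mathbb R^d$ if that set is empty. The complement of $P$ is stable. Replacing $h$ by $\min(h,t-\gamma/2)$ on $P$ therefore gives a member of $\mathcal C$.

For $s>t-\gamma/2$, put $S_s=H_s\cap P\cap\Omega$ and $\gamma_s=\min(1,s-t+\gamma)$. By (3), (4) and Young's inequality, the bracket in (1) at level $s$ is at most
$$|\varepsilon(S_s)|-\gamma_sN(S_s)\le-c\gamma_sn|S_s|+C\ell^C\gamma_s^{1-1/q}.$$
Integrate up to $\Gamma_n$, using $|S_s|\ge|S|$ for $s\le t$. Since $h$ is a minimizer and $1/q\ge2$, we get $\gamma^2n|S|\lesssim\gamma^{2-1/q}$. This is (7).

**Step 2: a nearly worst point.** Fix a $\Lambda$-steady point $z_0$. On $B_0=B(z_0,1/(2\Lambda))$, define
$$b(x)=(f(x)-h(x))_+,\qquad\Phi(x)=b(x)\{nv(x,b(x))\}^q.$$
We show that $\Phi(z_0)\lesssim1$, and may assume that $\Phi(z_0)\ge1$.

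With $\beta=\min(1,b(x))$, property (H) gives $f-h\ge\beta/2$ on a half-ball of radius $c\beta$. By (2)–(4), $\beta^{d+2}\lesssim n^{-q}$. Hence $b(x)\le n^{-c}$ on $B_0$.

Put $\rho=c/\ell$. Starting from $z_0$, move by at most $\rho$ whenever this more than doubles $\Phi$. Since $\Phi\le n$, there are at most $\log_2n$ moves. We stop at a point $z_1$ such that $\Phi(z_1)\ge\Phi(z_0)$, $B(z_1,\rho)\subset B_0$, and $\Phi\le2\Phi(z_1)$ on this ball.

Measure values relative to $f(z_1)$. Put $b=b(z_1)$, $M=M(z_1,b)$ and $m=n|M|\ge1$, so that $\Phi(z_1)=bm^q$. For convex $S\subset B(z_1,\rho)$ and $\gamma>0$,
$$h\le s\text{ and }f\ge s+\gamma\text{ on }S\quad\Longrightarrow\quad\gamma|S|^q\le Cb|M|^q.\tag{8}$$
Indeed, the centre $x$ of the John ellipsoid of $S$ has $b(x)\ge\gamma$ and $v(x,b(x))\ge c|S|$.

**Step 3: local geometry.** Take $E=c\rho M$, with $c$ so small that $3E\subset B(0,\rho/4)$ and $f\ge-b/8$ on $z_1+3E$. By (H), this set contains a translate of $E$ on which $h\le-b$. Move the origin to the centre of that translate. Note that $|M|\lesssim|E|$ and $\|x\|_E\lesssim\|x\|/b$. There are $1\le k_1,k_2,k_3\lesssim1$ with the following properties.

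(i) $h(0)\ge-k_1b$.

(ii) $h\ge0$ on $y+E/2$, where $y=k_2be$.

(iii) If $w\in\Omega$, $f(w)\ge-(k_1+1)b$ and $h<-b/2$ on $[0,w]$, then $\|w\|_E<k_3$.

For (i), apply (8) to the half of $E$ given by (H). If (ii) fails, then (H) gives $h<0$ on a convex subset of $y+E$ of volume at least $c|E|$. There $f\ge k_2b/\Lambda-b/8$, which contradicts (8) for suitable $k_2$. Here $y+E\subset B(z_1,\rho)$ because $b\le n^{-c}$.

For (iii), choose a closed halfspace $P\supset[0,w]$ whose interior misses $H_{-b/2}$. The interior $S$ of $\operatorname{conv}(\{w\}\cup(E\cap P))$ has volume at least $c\|w\|_E|E|$. Take $\mu=c\rho/k_1$. Then $\mu S\subset B(z_1,\rho)$, and $h<-b/2$ on $\mu S$. Lemma S.2(a) at the origin gives $f\ge-b/4$ there. Now (8) proves (iii).

Let $g$ be the exchange of $h$ towards the constant function $-b/2$ at the origin. Only the levels $h(0)<t\le-b/2$ change, and for these
$$G_t=\operatorname{conv}\big(\{0\}\cup(H_t\cap\Omega)\big)+\mathsf K.$$
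Put $A_t=(G_t\setminus H_t)\cap\Omega$.

**Step 4: the overshoot.** Fix such a $t$ and $0<\gamma\le1$. Let $P=\{x:\xi\cdot x>1\}$ be disjoint from $F_{t-\gamma}$. Since $F_{t-\gamma}\supset E+\mathsf K$, we have $|\xi\cdot x|\le\|x\|_E$ for all $x$, and $\xi\cdot x\le0$ on $\mathsf K$. Write $\sup_{H_t\cap\Omega}\xi\cdot x=1+\theta$. If $\theta\le0$, then $G_t$ misses $P$.

Otherwise put $S=H_t\cap\Omega\cap P$, and choose $x_*\in S$ with $\xi\cdot x_*>1+\theta/2$. Taking convex combinations of $x_*$ with $y+E/2$ shows that
$$S\text{ contains a translate of }\theta'E,\quad\text{where }\min(\theta,1)\lesssim\theta'.\tag{9}$$

If $\theta\ge1$ for some $t$ and $P$ with $\gamma=b$, then (7) and (9) already give $bm^q\lesssim1$. Otherwise, by separation, $G_t\subset3F_{t-b}$ for all these $t$. For $x\in A_t$, Lemma 3.1(iii) shows that $[0,x]$ misses $H_t$. Applying (iii) of Step 3 to $x/3$ gives $A_t\subset3k_3E$.

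We next compare $G_t\cap\Omega\cap P$ with $S$. A point of the former set has the form $x=(1-\mu)x_1+\zeta$, with $x_1\in H_t\cap\Omega$, $\zeta\in\mathsf K$ and $0\le\mu\le1$. Since $1<(1-\mu)(1+\theta)$, we have $\mu\le\min(\theta,1)$.

Let $x'$ be the Euclidean projection of $x+\mu y$ onto $\Omega$. Then $x'\in(1-\mu)x_1+\mu y+\mathsf K$, so $x'\in H_t\cap\Omega$. Also $\|x'-x\|\le\mu\|y\|$. Thus, for some $k_4\lesssim1$,
$$\|x'-x\|_E<k_4\min(\theta,1),\qquad\xi\cdot x'>1-k_4\theta.$$
Contraction towards $x_*$ by the factor $1/(2k_4+1)$ maps every such $x'$ into $S$. So $G_t\cap\Omega\cap P$ lies in a translate of $(2k_4+1)S+k_4\min(\theta,1)E$. By (9) and (7),
$$|G_t\cap\Omega\cap P|\lesssim|S|\lesssim\gamma^{-1/q}/n.$$

Every point outside the closure of $F_{t-\gamma}$ lies in such a $P$. Applying (W) to $G_t\cap\Omega\cap3k_3E$ gives $n|A_t\setminus F_{t-\gamma}|\lesssim m^{1-q}/\gamma$. Integrate over $\gamma$, using the trivial bound below $1/n$ and the bound at $\gamma=1$ above $1$. Since $f$ is bounded,
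$$n\int_{A_t}(t-f)_+\lesssim m^{1-q}.\tag{10}$$

**Step 5: conclusion.** For $-b<t\le-b/2$, the set $(y+E/2)/(\|y\|_E+1)$ lies in $E\cap G_t\subset A_t$. On it, $f-t\ge b/4$. Hence, for these $t$,
$$bm\lesssim n\int_{A_t}(f-t)_+\,p.\tag{11}$$
Each $A_t$ is a difference of two convex subsets of $\Omega\cap3k_3E$. Apply (4) to these sets and to their intersections with the level sets of $f$. This gives
$$\Big|\sum_{X_i\in A_t}(t-Y_i)-n\int_{A_t}(t-f)p\Big|\lesssim m^{1-q}.\tag{12}$$
The changed levels form an interval of length at most $k_1b$. Inserting (10)–(12) into (1) and using $R(g)\ge R(h)$ yields $b^2m\lesssim bm^{1-q}$. Therefore $\Phi(z_0)\le bm^q\lesssim1$. The argument applies equally to $2\Lambda$-steady points.

Finally, let $z$ be $\Lambda$-steady. Let $b$ now be twice $\inf\{b'>0:b'^{1/q}v(z,b')\ge\ell^C/n\}$, with $C$ large, and use the notation of Lemma S.2(c). The bound on $\Phi$ gives $h\ge f-b$ at $z$ and on $y+E$. If $h(z)\ge f(z)+2b$, then (7) fails on $\mu(y+E)$. Hence $|h(z)-f(z)|\le2b$. Since $1/q=2$ when $d=3$, both remaining cases follow. ∎

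## S.5 Proof of Theorem 4.3

In this section constants are absolute. Normalize $f(z)=0$, and put $f_0=s-u^2$, $\eta=1/16000$ and $m_r=np(z)|Q_r|$. Choose $r_0$ so that, for all $r\le r_0$, the box $Q_{100r}$ lies in $\Omega$ and on it
$$|f-f_0|\le\eta r,\qquad p(z)/2\le p\le2p(z).$$
To *rescale by $r$* means to divide $u$ by $\sqrt r$, and to divide $s$ and all function values by $r$. This preserves $f_0$ and maps $Q_{ar}$ to $Q_a$.

**Step 1: from sums of squares to uniform bounds.** Rescale by $r$. Suppose that $h\in\mathcal C$ and that $|h-f_0|\le2\eta$ at some point of every ball of radius $\eta$ in $Q_2$. We claim that $|h-f_0|\le\theta:=1/200$ on $Q_1$.

The function $f_0$ is $3$-Lipschitz on $Q_2$. For $w\in Q_{3/2}$, the halfplane in (H) contains one of these balls within distance $3\eta$ of $w$. Hence $h(w)\ge f_0(w)-11\eta$.

Now suppose that $w\in Q_1$ and $h(w)>f_0(w)+\theta$. Let $B'$ be the ball with centre $w+(0,1/4)$ and radius $1/40$. By the lower bound just proved, $h\ge f_0(w)+\theta$ on $B'$, and hence on $w+(\theta/2)(B'-w)$. The latter is a ball of radius $\eta$ on which $f_0\le f_0(w)+\theta/2$. This is a contradiction, since $\theta/2>2\eta$.

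Apply Chernoff's bound on a fixed finite grid. With probability at least $1-Ce^{-cm_r}$, each of these balls contains at least $c_1m_r$ design points. On that event, in the original units and with $c_2=c_1\eta^2$,
$$\sum_{X_i\in Q_{2r}}(h-f)^2(X_i)<c_2r^2m_r\quad\Longrightarrow\quad|h-f|\le r/100\text{ on }Q_r.\tag{13}$$

**Step 2: the exchange is local.** Let $\mathsf P(r)$ be the statement that $|h-f|\le r$ on $Q_{100r}$. Assume it, and rescale by $r$. We show that the exchange of $h$ towards $f$ at a point $w\in Q_2$ changes nothing outside $Q_{100}$.

Both $f(w)$ and $h(w)$ lie in $[-6,4]$. Let $x\in(F_{-6}\cup H_{-6})\setminus Q_{100}$. The segment $[w,x]$ lies in one of these two level sets, so it leaves $Q_{100}$ at a point $x'$ with $f_0(x')\ge-8$. Such a boundary point has $s\ge92$. The midpoint $y$ of $w$ and $x'$ therefore satisfies
$$f_0(y)\ge45-(10+\sqrt2)^2/4>6.$$
Thus $[w,x]$ meets $F_4\cap H_4$ at a point other than $w$.

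Now let $t>t_1$ and $x\notin Q_{100}$. If $x\in H_t$, this shows that $x\in V_t$, and so $x\in G_t$. If $x\in G_t\setminus H_t$, then $t\le4$ and $x\in F_t$. So $[w,x]$ meets $H_t$, contrary to Lemma 3.1(iii). This proves locality.

By Lemma 3.1(ii), an exchange preserves $\mathsf P(r)$ and every existing agreement with $f$. Perform exchanges at $z$ and at all design points in $Q_{2r}$. We obtain $g\in\mathcal C$ that lies between $h$ and $f$, equals $f$ at these points, and equals $h$ outside $Q_{100r}$. Inside that box, $|g|,|h|\le Cr$. Expanding the squares and writing $g-h$ as an integral over levels gives
$$R(g)-R(h)\le-\sum_{X_i\in Q_{2r}}(h-f)^2(X_i)+C_2rZ(Q_{100r}).\tag{14}$$

**Step 3: induction over scales.** Define $r_*$ by $c_2r_*^2m_{r_*}=3\nu\sigma^2$, so that $r_*=C\nu^{2/7}\delta_n$. Consider the scales $r=100^jr_*\le r_0$, $j\ge0$. Suppose that at each of them the event in Step 1 holds and
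$$C_2rZ(Q_{100r})\le c_2r^2m_r/3.\tag{15}$$
Let $h\in\mathcal C_n$ have excess at most $\nu\sigma^2$.

A finite second moment gives $\Gamma_n=o_P(\sqrt n)$. By Lemma S.1, the right side of (2) is $o_P(n)$. At the largest scale $r$, the quantity $r^2m_r$ is of order $n$. Hence (13) gives $\mathsf P(r/100)$ for all such $h$, with probability tending to one.

If $\mathsf P(r)$ holds at one of our scales, then (14), (15) and $R(g)\ge R(\hat f)$ bound the sum in (13) by $2c_2r^2m_r/3$. So $\mathsf P(r/100)$ holds. By induction we reach $\mathsf P(r_*)$, which proves the inclusion in the theorem.

Finally, apply Step 2 to the clipped LSE at scale $r_*$. By (14) and (15), the resulting $g$ has excess at most $\nu\sigma^2$, and $g(z)=f(z)$.

**Step 4: probabilities.** There are $O(\ell)$ scales and $m_{r_*}\asymp n^{4/7}$. The events of Step 1 therefore fail with total probability $o(1)$. By Lemma S.1 and Markov's inequality, (15) fails with probability at most
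$$C\sigma/(r\sqrt{m_r})\le C\nu^{-1/2}100^{-7j/4}.$$
These bounds sum to at most $C\nu^{-1/2}$.

Under (A2), use Lemma S.1 with $u=\min(cr^2m_r/\sigma^2,\ell)$. For large $n$ we have $u^{3/2}\le\sqrt{m_ru}$. Thus, for $\nu\ge C$, (15) fails with probability at most $Ce^{-u}$. The sum over scales is at most $Ce^{-c\nu}+o(1)$. ∎

## S.6 Proof of Proposition 4.4

Translate so that $z=0$ and $f(0)=0$, and put $b=a\,\omega(z,1/n)$. With $k=(d+1)(1+2\Lambda\sqrt d)$, define
$$F=F_{-b},\qquad P=\{f>\Lambda^2b\},\qquad T=\{x\in F\cap\Omega:-x/k\notin F\}.$$
For large $n$, the convex stable set $P$ is nonempty.

We claim that $0\notin\operatorname{conv}(T\cup P)$. Otherwise $x+\beta y=0$ for some $x\in\operatorname{conv}T$, $y\in P$ and $\beta\ge0$. If $\|y\|\ge1/(2\Lambda)$, then $\beta\le2\Lambda\sqrt d$. If not, then $\beta<1$, since $-y\in F$ would contradict Lemma S.2(b).

By Carathéodory's theorem, $x=\sum_{j=0}^d\mu_jx_j$ is a convex combination of points of $T$ with $\mu_0\ge1/(d+1)$. Then
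$$-\mu_0x_0=\sum_{j\ge1}\mu_jx_j+\beta y\in(1+\beta)F.$$
Hence $-x_0/k\in F$, contradicting $x_0\in T$.

So there is $\xi\ne0$ with $\xi\cdot x\ge0$ on $T\cup P$, and therefore on $\mathsf K$. Put $g=f$ on $\{\xi\cdot x>0\}$ and $g=\min(f,-b)$ elsewhere. Then $g\in\mathcal C$ and $g(0)=-b$. Since $f(-e/\Lambda)\le-b$ for large $n$, the bound by $\Gamma$ is preserved. Tameness is preserved because $g\ge\min(f,-b)$, and $g=f$ wherever $g<-b$.

Apart from a hyperplane, the points of $\Omega$ at which $g\ne f$ lie in $F\setminus(T\cup P)$. They belong to $kM(z,b)$, and $|f-g|\le(\Lambda^2+1)b$ at each of them. The Kullback–Leibler divergence between the two sample laws is thus at most $Cnb^2v(z,b)$. By the definition of $\omega$ and the monotonicity of $v$, this is at most $Ca^2$. Pinsker's inequality completes the proof. ∎

## S.7 Proof of Theorem 5.1

Condition on the design and use (A2) with a union bound. With probability at least $1-\alpha$, the average of $f$ over the design points in $S$ lies in $[l_S,u_S]$ for every $S\in\mathcal S$. We work on this event.

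The core of $\mathbf S$ lies in $\operatorname{conv}(x_0,\dots,x_d)$ for all $x_j\in S_j$. Indeed, a functional separating a point from this hull still separates it when each $x_j$ is replaced by a suitable vertex of $S_j$. Choosing $x_j$ with $f(x_j)\ge l_{S_j}$ shows that $f\ge l(\mathbf S)$ on the core. Hence $L\le f$.

For a pair $S,\mathbf S$ in the definition of $U(z)$, quasiconcavity gives $u_S\ge\min\{f(z),l(\mathbf S)\}$. Since $l(\mathbf S)>u_S$, we get $f(z)\le u_S$. Hence $f\le U$.

For the width, work also on $\mathcal E$. Normalize as in Lemma S.2, and take $b=C_1\omega(z,\ell/n)$. Given $c>0$, for large $C_1$ every convex subset of $\Omega$ with volume at least $cv(z,b)$ contains some $S\in\mathcal S$ with $u_S-l_S\le b/2$. This follows from (3) and the construction preceding it.

Let $x+E'\subset\Omega$, where $E'$ is symmetric and convex with volume at least $cv(z,b)$. Use coordinates in which its John ellipsoid is the unit ball. Take a regular simplex of circumradius $1/2$ centred at $x$, and place one such $S_j$ within distance $1/(4d)$ of each vertex. The core of this tuple contains the ball of radius $1/(4d)$ about $x$, and hence contains $x+c'E'$.

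Applying this to $M(z,b)$ gives $L(z)\ge-3b/2$. Applying it to the set $y+E$ of Lemma S.2(c) gives a tuple with $l(\mathbf S)\ge5b/2$ whose core contains $y+c'E$. The set $\mu(y+c'E)$ lies in $\operatorname{conv}(\{z\}\cup\operatorname{core}\mathbf S)$ and contains a simplex $S$ with $u_S\le3b/2$. Thus $U(z)\le3b/2$, and $U(z)-L(z)\le3b$. ∎
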